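# Optimal Error Rates for Laplacian Features on Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyLa features of Yu & De Sa estimate the spherical kernel of hyperbolic space $\mathbb H_n$ from $D$ independent Laplace eigenfunctions. Their error has order $D^{-1/2}$ and is unbounded away from the origin. We determine how much can be gained by using arbitrary, jointly sampled eigenfunctions. Fix $n\ge2$ and a real spectral parameter, and measure the root mean square error at the worst pair of points within distance $r$, anywhere in $\mathbb H_n$. For $r\ge1$ and large $D$, the best possible error is, up to constant factors,
$$D^{-1/2}\exp\big(-\Theta(D^{1/(n-1)}e^{-r/2})\big).$$
One unbiased feature map attains this for all $r$ at once. On the hyperbolic plane, for eigenfunctions whose spectral parameters lie in a fixed bounded real interval, the formula remains true down to $r=0$, where rank arguments give nothing. In particular, the squares of $D$ such eigenfunctions can sum to within $e^{-cD}$ of $1$ on the whole plane, but not to within $e^{-CD}$. This is a sharp quantitative counterpart, for the complete plane and for mixed eigenvalues, of Bryant's theorem on minimal surfaces in spheres.

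## 1 Introduction

Random Fourier features (Rahimi & Recht, 2007) inherit an exact symmetry from Euclidean space. The pair $(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$ has norm one and induces a translation-invariant kernel. A set of frequencies that works for nearby points at the origin therefore works for nearby points everywhere.

Yu & De Sa (2023) introduced a hyperbolic analogue, HyLa, built from hyperbolic plane waves. Its kernel is invariant only in expectation. In their Appendix B they report an experiment in which the error appears to decay exponentially in the number $D$ of features, and they leave its analysis open. HyLa itself cannot converge that fast: it averages independent samples, so its variance is proportional to $1/D$. The variance is also unbounded over the space (Azangulov et al., 2024). This matters for embeddings of trees, in which most nodes lie far from the origin.

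One can still ask whether *some* choice of $D$ eigenfunctions converges exponentially. On a single ball, truncating a series expansion suffices. On the whole space the answer is less clear. The connected isometry group has no nontrivial finite-dimensional orthogonal representation with which to move a local solution around. Eigenfunctions also cannot be cut off and glued.

In this paper, we show that exponential convergence on the whole plane is possible and that it cannot be beaten, and we find the corresponding rate in every dimension.

- Section 4 constructs unbiased Laplacian features for the spherical kernel on $\mathbb H_n$. Their error at distance $d$ is $O(D^{-1/2}\exp(-cD^{1/(n-1)}e^{-d/2}))$, wherever the two points lie. With an extra polynomial factor in $D$, the bound holds almost surely for all pairs simultaneously.
- Section 5 shows that this is optimal, up to the constants, for pairs within any distance $r\ge1$. This bound applies to all feature maps.
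- Section 5 also contains our main lower bound. On $\mathbb H_2$, any $D$ Laplacian features with bounded real spectral parameters have error at least $e^{-CD}$ already on the diagonal, for every normalized target kernel.

## 2 Related Work

**Random features on hyperbolic space.** Azangulov et al. (2024) develop plane-wave features on noncompact symmetric spaces. Their Theorem 8 bounds the standard deviation by $C_UD^{-1/2}$ on a compact set $U$ and shows that no bound holds on the whole space. Parashar et al. (2026) treat noncompact manifolds by restricting to bounded balls. Independent Gaussian random waves (see Abért et al., 2018) give error $\Theta(D^{-1/2})$ at every pair. We know of no earlier eigenfunction features that converge faster than every power of $D$ uniformly over $\mathbb H_n$, even on the diagonal.

**Dependent features in Euclidean space.** Orthogonal sampling (Yu et al., 2016) and quadrature (Dao et al., 2017) improve on independent frequencies. There, uniformity in the position of the pair follows from translation invariance.

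**Eigenfunction maps into spheres.** The closest predecessor of our main lower bound is Bryant (1985, Theorem 2.3). He showed that a surface of constant negative curvature has no minimal isometric immersion into a finite-dimensional sphere, by studying unit-norm maps whose coordinates share one eigenvalue. His result is local, which ours is not. Ours allows different eigenvalues and gives the sharp order of the defect. Song (2024) constructs minimal surfaces in spheres of growing dimension that become hyperbolic on average.

**Borrowed techniques.** The construction combines the multiwavelets of Alpert (1993), the near-field/far-field splitting of Greengard & Rokhlin (1987), and sequential random orthogonalization as in Lovász et al. (1989). The diagonal lower bound uses Riemann's method for the wave equation and the trace inequality behind the bound of Welch (1974). It also uses analytic continuation of products of eigenfunctions, an idea found in Sarnak (1994) and Bernstein & Reznikov (1999).

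## 3 Background

**Half-space model.** Put $m=n-1$. Points of $\mathbb H_n$ are $z=(x,y)\in\mathbb R^m\times(0,\infty)$, and $t\in\mathbb R^m$ is identified with the boundary point $(t,0)$. With $|\cdot|$ the Euclidean norm, the hyperbolic distance $d=d(z,z')$ satisfies
$$|z-z'|^2=4yy'\sinh^2(d/2).\tag{1}$$

**Plane waves.** For $\lambda\in\mathbb R$, let $s=m/2+i\lambda$ and
$$\Psi_z(t)=\gamma_m\big(y/|z-t|^2\big)^s,$$
where $\gamma_m>0$ makes $\|\Psi_z\|_{L^2(\mathbb R^m)}=1$. As a function of $z$, this is an eigenfunction of the Laplace–Beltrami operator $\mathcal L$ with eigenvalue $-(m^2/4+\lambda^2)$. We regard $\mathcal H=L^2(\mathbb R^m;\mathbb C)$ as a real Hilbert space. After stereographic projection, Theorem 4.1 of Yu & De Sa reads
$$\langle\Psi_z,\Psi_{z'}\rangle=\varphi_\lambda(d):={}_2F_1\Big(s,\bar s;\frac n2;\frac{1-\cosh d}2\Big).\tag{2}$$
This *spherical kernel* is twice their $k_\lambda$, so that $\varphi_\lambda(0)=1$.

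**Laplacian features.** A *Laplacian feature map with band $\Lambda$* is a random map $\Phi=(f_1,\dots,f_D):\mathbb H_n\to\mathbb R^D$ with
$$\mathcal Lf_j=-(m^2/4+\lambda_j^2)f_j,\qquad\lambda_j\in[-\Lambda,\Lambda].$$
The $f_j$ and $\lambda_j$ may have any joint law, including a deterministic one. The error at range $r$ is
$$\operatorname{err}_r(\Phi)=\sup_{d(z,z')\le r}\Big(\mathbb E\big|\langle\Phi(z),\Phi(z')\rangle-\varphi_\lambda(d(z,z'))\big|^2\Big)^{1/2}.$$

**Multiwavelets.** For a cube $Q\subset\mathbb R^m$ of side $\ell_Q$, let $\mathcal P_p(Q)$ be the complex polynomials of degree less than $p$ in each variable, restricted to $Q$. For a dyadic cube $J$, let $W_J$ be the orthogonal complement of $\mathcal P_p(J)$ in the sum of the spaces $\mathcal P_p(Q)$ over the children $Q$ of $J$. Then $\mathcal H=\bigoplus_JW_J$. The projections $P_J$ onto $W_J$ satisfy
$$\sum_{J'\subseteq J}\|P_{J'}f\|^2=\operatorname{dist}_{L^2(J)}(f,\mathcal P_p(J))^2,\qquad\|P_Jf\|\le C_np^m\ell_J^{-m/2}\|f\|_{L^1(J)}.\tag{3}$$
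The inequality follows by duality from $\|q\|_\infty\le p^m\ell_Q^{-m/2}\|q\|_2$ on $\mathcal P_p(Q)$, which one obtains by expanding in Legendre polynomials.

## 4 Hierarchically Orthogonal Laplacian Features

We take $\Phi(z)=T\Psi_z$ for a random linear map $T$ that is isometric on each block $W_J$. All error then comes from overlaps between the images of different blocks. Infinitely many blocks cannot have orthogonal images in $\mathbb R^D$. However, as seen from one cube, all coarser blocks together have approximate dimension only $O(p^m)$, and the new block can avoid those directions.

**Near and far fields.** For the unit cube $J$ centered at the origin, let $E_J\subset\mathcal H$ consist of the functions that are arbitrary on $B_J=\{|t|\le8m\}$ and have the form
$$|t|^{-2s}q(t/|t|^2)$$
outside $B_J$, where $q$ is a complex polynomial of degree less than $p$ in each variable. Define $B_J$ and $E_J$ for other cubes by translation and dilation.

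Take a finite family of dyadic cubes and order it by non-increasing side length. Let $P_{<J}$ be the sum of the projections $P_{J'}$ over the cubes preceding $J$. Every preceding block consists of piecewise polynomials on the dyadic cubes of side $\ell_J/2$. Hence $P_{<J}$ factors through the projection onto these piecewise polynomials. Only $O_n(1)$ such cubes meet $B_J$, so for some $C_1=C_1(n)$,
$$\dim P_{<J}E_J\le C_1p^m,\qquad\dim W_J\le C_1p^m.$$

**Algorithm 1.**

1. Set $p=\lfloor(D/2C_1)^{1/m}\rfloor$.
2. For each $J$ in order, let $T|_{W_J}$ be a uniformly random linear isometry into the orthogonal complement of $T(P_{<J}E_J)$ in $\mathbb R^D$. This complement has dimension at least $D/2$.
3. Set $T=0$ on all other blocks and return $\Phi(z)=T\Psi_z$.

The map in the next theorem is a subsequential limit in law of these maps as the family exhausts the dyadic cubes.

**Theorem 4.1.** *For each $n\ge2$ there are $c,C,D_0>0$ with the following property. For every $\lambda\in\mathbb R$ and $D\ge D_0$, there is a Laplacian feature map $\Phi:\mathbb H_n\to\mathbb R^D$, with all $\lambda_j=\lambda$, whose error*
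$$\mathcal E(z,z')=\langle\Phi(z),\Phi(z')\rangle-\varphi_\lambda(d),\qquad d=d(z,z'),$$
*satisfies:*

1. *$\mathbb E\,\mathcal E(z,z')=0$ for all $z,z'$.*
2. *$(\mathbb E\,\mathcal E(z,z')^2)^{1/2}\le Ce^{|\lambda|}D^{-1/2}\exp(-cD^{1/m}e^{-d/2})$ for all $z,z'$.*
3. *Almost surely, $|\mathcal E(z,z')|\le Ce^{2|\lambda|}D^5\exp(-cD^{1/m}e^{-d/2})$ for all $z,z'$ simultaneously.*

Part 3 produces deterministic feature maps. It also covers the Gaussian mixtures used in the HyLa experiments.

**Corollary 4.2.** *Fix $n\ge2$ and $r,\sigma>0$, and let $k=\mathbb E_{\lambda\sim\mathcal N(0,\sigma^2)}\varphi_\lambda$. For $0<\varepsilon<1/2$, there is a deterministic map of $O(\log^n(1/\varepsilon))$ Laplace eigenfunctions whose kernel is within $\varepsilon$ of $k$ at every pair in $\mathbb H_n$ at distance at most $r$.*

Both results are proved in Appendix A.

## 5 Lower Bounds

Away from the diagonal, rank is the only obstruction.

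**Theorem 5.1.** *Fix $n\ge2$ and $\lambda\in\mathbb R$. There are $c,C>0$ such that, for all $D\ge1$ and $r>0$, every random map $\Phi:\mathbb H_n\to\mathbb R^D$ satisfies*
$$\operatorname{err}_r(\Phi)\ge cD^{-1/2}\exp\big(-CD^{1/m}/\sinh(r/2)\big).$$

This bound must vanish as $r\to0$, since one constant feature is exact on the diagonal. In Euclidean space, two nonconstant eigenfunctions are exact there too. On the hyperbolic plane, curvature creates a further obstruction.

**Theorem 5.2.** *There is an absolute constant $C$ such that every Laplacian feature map $\Phi:\mathbb H_2\to\mathbb R^D$ with band $\Lambda$ satisfies*
$$\sup_z\Big(\mathbb E\big(|\Phi(z)|^2-1\big)^2\Big)^{1/2}\ge\exp(-C_\Lambda D),\qquad C_\Lambda=e^{C(1+\Lambda)}.$$

No unbiasedness or invariance is assumed. The proofs are in Appendices B and C. Using Theorem 5.1 for $r\ge1$ and Theorem 5.2 for $r\le1$, we obtain the optimal rate.

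**Corollary 5.3.** *Fix $n\ge2$, $\lambda\in\mathbb R$ and $\Lambda\ge|\lambda|$. Suppose that $r\ge1$, or that $n=2$ and $r\ge0$. Let $D\ge D_0$ and $\tau=D^{1/(n-1)}e^{-r/2}$. Then*
$$cD^{-1/2}e^{-C\tau}\le\inf_\Phi\operatorname{err}_r(\Phi)\le CD^{-1/2}e^{-c\tau},$$
*where the infimum is over $D$-dimensional Laplacian feature maps with band $\Lambda$, and $c,C>0$ depend only on $n,\lambda,\Lambda$.*

In these ranges, the Monte Carlo rate can be beaten by more than a constant factor exactly when $D/e^{(n-1)r/2}\to\infty$. For $r\ge1$, this threshold is comparable to the volume of a ball of diameter $r$.

**Why the diagonal detects the dimension.** An eigenfunction on $\mathbb H_2$ continues analytically to a function of two points. If $|\Phi|^2$ is within $\varepsilon$ of $1$, its continuation stays nearly constant until the two points are about $\log(1/\varepsilon)$ apart along a horocycle. At large separation, the mixed derivative of this continuation is approximately an inner product $\langle a(x),a(x')\rangle$ of vectors attached to the two points separately. We thus find about $\log(1/\varepsilon)$ nearly orthogonal vectors in $\mathbb C^D$.

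**The diagonal in higher dimensions.** Corollary 5.3 does not extend to $r=0$ for even $n=2k+2\ge4$. Take a realization $\Phi$ of Theorem 4.1 on $\mathbb H_2$ and set
$$\widetilde\Phi(x,y)=y^k\partial_{x_1}^k\Phi(x_1,y).$$
The identity $\mathcal L_{\mathbb H_n}(y^kg)=y^k(\mathcal L_{\mathbb H_2}-k(k+1))g$ shows that $\widetilde\Phi$ is a Laplacian feature map with the same $\lambda$. The error $\mathcal E$ is an eigenfunction in each variable, so interior estimates give
$$|\widetilde\Phi|^2=y^{2k}\|\partial_{x_1}^k\Psi_{(x_1,y)}\|^2+O(e^{-cD}).$$
The main term is a positive constant. After normalization, the diagonal error is $O(e^{-cD})$.

## 6 Conclusion

For a fixed spherical kernel and a fixed positive range, $\Theta(\log^{n-1}(1/\varepsilon))$ Laplacian features are necessary and sufficient for error $\varepsilon$ on all of $\mathbb H_n$. On the plane, with a fixed band, merely keeping the norm constant to within $\varepsilon$ is as expensive. We have not proved a diagonal lower bound for $n\ge3$, or one that is uniform in $\Lambda$. Our results concern the number of features, and we make no claim about evaluation time or downstream accuracy.

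## A Proofs of the Upper Bounds

In this appendix, $c,C>0$ depend only on $n$ and may change between lines. We choose $D_0$ so that $p\ge8m+4$. For a cube $Q$, put $\delta_Q(z)=\operatorname{dist}(z,Q)/\ell_Q$, using Euclidean distance in $\mathbb R^{m+1}$.

**Lemma A.1 (Polynomial approximation).** *For every cube $Q$,*
$$\operatorname{dist}_{L^2(Q)}(\Psi_z,\mathcal P_p(Q))\le Ce^{|\lambda|}\big(1+\delta_Q(z)/15\big)^{-p}\|\Psi_z\|_{L^2(Q)}.$$

*Proof.* The orthonormal Legendre coefficients $c_j$ of a smooth function on $[-1,1]$ satisfy the classical identity
$$\sum_{j\ge k}\frac{(j+k)!}{(j-k)!}|c_j|^2=\int_{-1}^1(1-u^2)^k|f^{(k)}(u)|^2du.$$
For $j\ge p\ge k$, the weight is at least $p^k(p/e)^k\ge(p/2)^{2k}$. Rescaling and applying this in each variable gives
$$\operatorname{dist}_{L^2(Q)}(f,\mathcal P_p(Q))\le(\ell_Q/p)^k\sum_{j=1}^m\|\partial_j^kf\|_{L^2(Q)},\qquad0\le k\le p.$$

Let $\rho=|z-t|$. Adding a complex number of modulus at most $\rho/5$ to $t_j$ changes $y^2+\sum_l(t_l-x_l)^2$ by less than $\rho^2/2$. Cauchy's estimate therefore gives
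$$|\partial_j^k\Psi_z(t)|\le Ce^{|\lambda|}k!\,(5/\rho)^k|\Psi_z(t)|.\tag{4}$$
With $\delta=\delta_Q(z)$, the relative approximation error is at most $Ce^{|\lambda|}(5k/(p\delta))^k$. If $\delta\le15$, take $k=\lfloor p\delta/15\rfloor$, so that the last factor is at most $3e^{-p\delta/15}$. If $\delta>15$, take $k=p$ and use $5/\delta\le(1+\delta/15)^{-1}$. ∎

**Lemma A.2 (Coefficient tails).** *For $0\le\eta\le1$,*
$$\sum_{\delta_J(z)\ge\eta}\|P_J\Psi_z\|^2\le Ce^{2|\lambda|}e^{-cp\eta},\qquad\sum_{\delta_J(z)\ge\eta}\|P_J\Psi_z\|\le Ce^{|\lambda|}p^me^{-cp\eta}.$$

*Proof.* The first bound is trivial for $\eta=0$. For $\eta>0$, each cube in the sum lies in a maximal such cube, because $\delta_J(z)\to0$ along any chain of ancestors. The maximal cubes are disjoint. Apply (3) and Lemma A.1 to each and add.

For the second bound, note that $\|\Psi_z\|_{L^{4/3}}=Cy^{m/4}$. Hölder's inequality and (3) give $\|P_J\Psi_z\|\le Cp^m(y/\ell_J)^{m/4}$. Taking the geometric mean with the bound from Lemma A.1,
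$$\|P_J\Psi_z\|\le Ce^{|\lambda|}p^m(y/\ell_J)^{m/8}\big(1+\delta_J(z)/15\big)^{-p/2}.$$
Half of the last exponent supplies the factor $e^{-cp\eta}$. For the other half, use $p/4\ge2m+1$ and $\delta_J(z)\ge\max(y,\operatorname{dist}(x,J))/\ell_J$ to get
$$\sum_{\ell_J=\ell}\big(1+\delta_J(z)/15\big)^{-p/4}\le C(1+y/\ell)^{-m}.$$
Finally, the sum of $(y/\ell)^{m/8}(1+y/\ell)^{-m}$ over dyadic $\ell$ is at most $C$. ∎

**Lemma A.3 (Far field).** *Let $\eta=e^{-d(z,z')/2}$ and suppose that $\delta_J(z)<\eta$. Then*
$$\operatorname{dist}(\Psi_{z'},E_J)\le Ce^{|\lambda|}e^{-cp\eta}.$$
*If also $p\eta\ge1$, there is $w\in\Psi_{z'}+E_J$ with*
$$\sum_{\ell_{J'}\ge\ell_J}\|P_{J'}w\|\le Ce^{|\lambda|}p^{2m+2}e^{-cp\eta}.$$

*Proof.* Translations and dilations act unitarily on $\mathcal H$ and permute the $\Psi_z$ up to phases. We may therefore assume that $J$ is the unit cube centered at $0$. Then $y\le\eta$ and $|z|\le2\sqrt m$, and (1) gives $|z-z'|^2\le y'/\eta$.

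Write $t^*=t/|t|^2$ and $\zeta=z'/|z'|^2$. The map $f\mapsto|t|^{-2s}f(t^*)$ is unitary. It sends $\Psi_\zeta$ to $\Psi_{z'}$, because $|\zeta-t^*|=|z'-t|/(|z'||t|)$. If $t\notin B_J$, then $t^*$ lies in $Q=[-\frac1{8m},\frac1{8m}]^m$.

We claim that $\delta_Q(\zeta)\ge\eta/2$. The cube $Q$ has side $1/(4m)$, and there are two cases.

- If $|z'|\le4\sqrt m$, then $|\zeta|\ge1/(4\sqrt m)$, so $\operatorname{dist}(\zeta,Q)\ge1/(8\sqrt m)$.
- Otherwise $|z-z'|\ge|z'|/2$, so the height of $\zeta$ is $y'/|z'|^2\ge\eta/4$.

This proves the claim. Let $q$ be the projection of $\Psi_\zeta|_Q$ onto $\mathcal P_p(Q)$, and put $h=\Psi_\zeta-q$. Lemma A.1 gives $\|h\|_{L^2(Q)}\le Ce^{|\lambda|}e^{-cp\eta}$, which proves the first assertion.

Now suppose that $p\eta\ge1$. Since $\|q\|_2\le1$, Markov's inequality for polynomials gives $\|\nabla q\|_\infty\le Cp^{m+2}$. On $Q$ we have $|\zeta-t|\ge c/p$, so (4) gives $|\nabla\Psi_\zeta|\le Ce^{|\lambda|}p^{1+m/2}$. Thus, with $\Gamma=Ce^{|\lambda|}p^{m+2}$, the function $h/\Gamma$ is $1$-Lipschitz on $Q$ and has $L^2$ norm at most $e^{-cp\eta}$.

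A $1$-Lipschitz function on $Q$ with $L^2$ norm $\nu\le1$ is bounded by $C\nu^{2/(m+2)}$. The geometric mean of this bound and the Lipschitz bound gives, with a smaller $c$,
$$|h(t)-h(0)|\le C\Gamma e^{-cp\eta}|t|^{1/2}\qquad(t\in Q).$$
Set $w(t)=1_{|t|>8m}|t|^{-2s}(h(t^*)-h(0))$. Then $w\in\Psi_{z'}+E_J$ and $|w(t)|\le C\Gamma e^{-cp\eta}|t|^{-m-1/2}$, so $\|w\|_{L^1}\le C\Gamma e^{-cp\eta}$. Summing (3) over all cubes of side at least $1$ bounds the required sum by $Cp^m\|w\|_{L^1}$. ∎

**Proof of Theorem 4.1.** First consider a finite family, and let $P$ be the sum of its projections. For deterministic $u,v\in\mathcal H$, put
$$X(u,v)=\sum_J\langle TP_Ju,\,TP_{<J}v\rangle.$$
Since $T$ is isometric on each block of the family,
$$\langle Tu,Tv\rangle-\langle Pu,Pv\rangle=X(u,v)+X(v,u).\tag{5}$$
By construction, the $J$-th term of $X(u,v)$ is unchanged when $v$ is replaced by any $w\in v+E_J$.

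*Mean and variance.* Conditionally on the earlier blocks, $TP_Ju$ is uniform on the sphere of radius $\|P_Ju\|$ in a subspace of dimension at least $D/2$. The terms of $X(u,v)$ are therefore martingale differences, and $\mathbb E\langle Tu,Tv\rangle=\langle Pu,Pv\rangle$. In particular, $\mathbb E|TP_{<J}w|^2\le\|w\|^2$ for every deterministic $w$. It follows that
$$\mathbb E\,X(u,v)^2\le\frac2D\sum_J\|P_Ju\|^2\operatorname{dist}(v,E_J)^2.$$

Take $u=\Psi_z$, $v=\Psi_{z'}$ and $\eta=e^{-d/2}$. For cubes with $\delta_J(z)\ge\eta$, use $\operatorname{dist}(v,E_J)\le1$ and Lemma A.2. For the others, use Lemma A.3 and $\sum_J\|P_Ju\|^2\le1$. This gives
$$\mathbb E\,X(u,v)^2\le Ce^{2|\lambda|}D^{-1}e^{-cp\eta}.\tag{6}$$

*A bound for every realization.* We always have $|Tf|\le\sum_J\|P_Jf\|$. Lemma A.2 with $\eta=0$ bounds each of $|\Phi(z)|$, $|TP_{<J}v|$ and $\sum_J\|P_Ju\|$ by $Ce^{|\lambda|}p^m$. We claim that
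$$|X(u,v)|\le Ce^{2|\lambda|}p^{3m+2}e^{-cp\eta}.\tag{7}$$
If $p\eta<1$, this follows from the bounds just stated. Suppose that $p\eta\ge1$. By Lemma A.2, the cubes with $\delta_J(z)\ge\eta$ contribute at most $Ce^{2|\lambda|}p^{2m}e^{-cp\eta}$. For each other cube, replace $v$ by the function $w$ of Lemma A.3. That term is then at most
$$\|P_Ju\|\cdot Ce^{|\lambda|}p^{2m+2}e^{-cp\eta},$$
and summing proves (7). By symmetry, (6) and (7) also hold for $X(v,u)$.

*Passage to the limit.* Let the families increase to the set of all dyadic cubes. By (2), $\langle P\Psi_z,P\Psi_{z'}\rangle\to\varphi_\lambda(d)$. The maps $\Phi$ are uniformly bounded eigenfunctions with a fixed eigenvalue, so they lie in a compact set for locally uniform convergence. Their laws therefore have a convergent subsequence.

Means and second moments pass to the limit by boundedness. The bound from (5) and (7) holds almost surely in the limit on a countable dense set of pairs, and hence everywhere by continuity. Since $p\ge cD^{1/m}$ and $p^{3m+2}\le D^5$, all three claims follow. ∎

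**Proof of Corollary 4.2.** The $q$-point Gauss rule for $\mathcal N(0,\sigma^2)$ has positive weights $w_j$ of sum one and nodes $|\lambda_j|\le2\sigma\sqrt q$. Its error on a function $f$ is at most $\sigma^{2q}\frac{q!}{(2q)!}\|f^{(2q)}\|_\infty$. The function $\varphi_\lambda(d)$ is an average of $e^{(m/2+i\lambda)b}$ over horocycle distances $|b|\le d$, so $|\partial_\lambda^{2q}\varphi_\lambda(d)|\le d^{2q}\varphi_0(d)\le d^{2q}$. For $d\le r$, the quadrature error is thus at most $(\sigma r)^{2q}/q!$.

For each node, choose a realization $\Phi_j$ satisfying Theorem 4.1(3) in dimension $(C'q)^m$. If the integer $C'=C'(n,r,\sigma)$ is large enough, each has error at most $e^{-q}$ within distance $r$. Concatenate the maps $\sqrt{w_j}\,\Phi_j$, and take $q$ of order $\log(1/\varepsilon)$. ∎

## B Proof of the Rank Bound

**Proof of Theorem 5.1.** Let
$$q=\lceil(2D)^{1/m}\rceil,\qquad N=q^m,\qquad\delta=\min\Big(1,\frac{2\sinh(r/2)}{q\sqrt m}\Big).$$
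By (1), the $N$ points $z_j=(\delta j,1)$ with $j\in\{1,\dots,q\}^m$ are within distance $r$ of each other.

The Fourier transform $\widehat\Psi$ of $\Psi_{(0,1)}$ is a nonzero multiple of $|\xi|^{i\lambda}K_{i\lambda}(|\xi|)$, and $K_{i\lambda}(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ as $t\to\infty$. Hence $|\widehat\Psi(\xi)|\ge e^{-2|\xi|}$ for $|\xi|\ge\xi_0(n,\lambda)$. For real coefficients $c_j$, Plancherel's theorem and integration over one period give
$$\Big\|\sum_jc_j\Psi_{z_j}\Big\|^2\ge\int_{[\xi_0,\xi_0+2\pi/\delta]^m}|\widehat\Psi(\xi)|^2\Big|\sum_jc_je^{-i\delta j\cdot\xi}\Big|^2d\xi\ge e^{-C/\delta}\sum_jc_j^2.$$
So every eigenvalue of the true kernel matrix is at least $e^{-C/\delta}$.

The feature Gram matrix has rank at most $D\le N/2$. By the Eckart–Young theorem, its squared Frobenius error is at least $(N/2)e^{-2C/\delta}$. Taking expectations, some pair has mean square error at least $e^{-2C/\delta}/(2N)$. The theorem follows from $N\le2^{m+1}D$ and $1/\delta\le1+CD^{1/m}/\sinh(r/2)$. ∎

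## C Proof of the Diagonal Bound

Identify $\mathbb H_2$ with the complex upper half-plane. We use the following notation.

- $\|V\|_k=(\mathbb E|V|^k)^{1/k}$ for a random vector $V$.
- On $\mathbb C^D$, $u\cdot v$ is the bilinear product and $\langle u,v\rangle=u\cdot\bar v$.
- $M=\operatorname{diag}(1/4+\lambda_j^2)$ and $\kappa^2=1/4+\Lambda^2$.
- $c,C$ are absolute constants. $K\ge1$ denotes a quantity at most $e^{C(1+\Lambda)}$ that may change between lines. None of these depends on $D$.

Suppose that
$$\big\||\Phi(z)|^2-1\big\|_2\le\varepsilon\quad\text{for all }z,\qquad0<\varepsilon\le1/2.\tag{8}$$
It suffices to prove that $\varepsilon\ge e^{-KD}$. Interior elliptic estimates, summed over the coordinates, bound $|\Phi(z)|^2+|\nabla\Phi(z)|^2$ by $K\int_{B(z,1)}|\Phi|^2$. Together with (8), this gives, for all $z$,
$$\|\Phi(z)\|_2^2\ge1/2,\qquad\|\Phi(z)\|_4\le2,\qquad\|\nabla\Phi(z)\|_4\le K.\tag{9}$$

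**Lemma C.1 (Stationarity).** *We may assume that the law of $(M,\Phi)$ is invariant under $z\mapsto\alpha z+\beta$ for all $\alpha>0$ and $\beta\in\mathbb R$.*

*Proof.* Consider all laws of pairs $(M,\Phi)$ with band $\Lambda$ that satisfy (8), using locally uniform convergence for $\Phi$. This set is nonempty and convex. It is weakly closed by lower semicontinuity and tight by the interior estimate, so it is compact.

By the Markov–Kakutani theorem, the translations have a nonempty compact convex set of fixed points in it. The dilations preserve this set, because they normalize the translations. A second application gives a common fixed point. ∎

**Lemma C.2 (Continuation).** *There is a map $F:\mathbb H_2\times\mathbb H_2\to\mathbb C^D$, holomorphic in $z$ and antiholomorphic in $w$, such that*
$$F(z,z)=\Phi(z),\qquad\overline{F(z,w)}=F(w,z),\qquad(z-\bar w)^2\partial_z\partial_{\bar w}F=MF.\tag{10}$$
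*It satisfies $\|F(z,w)\|_4\le K(1+d(z,w))$.*

*Proof.* In the disk model, Helgason's theorem writes each eigenfunction with parameter $\lambda$ as an analytic functional on the circle $|\omega|=1$, applied to $((1-|z|^2)/|z-\omega|^2)^s$ with $s=1/2+i\lambda$ (Helgason, 1984; Theorem A.2 of Yu & De Sa). Replacing this kernel by
$$(1-z\bar w)^s(1-z/\omega)^{-s}(1-\bar w\omega)^{-s}$$
gives the extension. Such an extension is determined by its values on the diagonal. It therefore commutes with orientation-preserving isometries, and the identities (10) follow from their restrictions to $w=z$.

The growth bound uses only (9), which is preserved by all isometries. So it suffices to bound $U(u,v)=F(ie^u,ie^v)$ for real $u\le v$. By (10),
$$\partial_1\partial_2U=-\frac{MU}{4\cosh^2((u-v)/2)}.\tag{11}$$
Integrating from the diagonal gives
$$|U(u,v)|\le|U(v,v)|+\int_u^v|\partial_1U(\alpha,\alpha)|\,d\alpha+\kappa^2\iint_{u\le\alpha\le\beta\le v}e^{-(\beta-\alpha)}|U(\alpha,\beta)|\,d\alpha\,d\beta.$$
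Iterate this Volterra inequality for each realization. The remainder tends to zero because $U$ is continuous. Taking norms term by term and using (9), we obtain $\|U(u,v)\|_4\le V(v-u)$, where
$$V''(t)=\kappa^2e^{-t}V(t),\qquad V(0)=2,\qquad V'(0)=K.$$
The function $Y=V'+\kappa e^{-t/2}V$ satisfies $Y'\le\kappa e^{-t/2}Y$. Hence $V'\le Y\le e^{2\kappa}Y(0)$, which proves the bound. ∎

By Cauchy's formula and this bound, $F$ is also holomorphic in $(z,\bar w)$ as an $L^4$-valued function. Put $A=\partial_zF$.

**Lemma C.3 (Vectors along a horocycle).** *The limit $a(x)=\lim_{v\to\infty}A(x+i,x+iv)$ exists in $L^4$ and defines a stationary, $L^4$-continuous process. It satisfies*
$$\|a(x)\|_4\le K,\qquad\|A(x+i,x'+i)-a(x)\|_4\le K(1+|x-x'|)^{-3/4},\qquad\|a(x)\|_2\ge c.$$

*Proof.* If $\operatorname{Im}z=1$ and $\operatorname{Im}w\ge1$, then $e^{d(z,w)}\le4\cosh^2(d(z,w)/2)\le|z-\bar w|^2$. Lemma C.2 therefore gives
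$$\|\partial_{\bar w}A(z,w)\|_4\le K|z-\bar w|^{-7/4}.$$
Integrate vertically from $w=z$, where (9) applies. This gives convergence uniformly in $x$, and the bound $\|A(x+i,x+iv)\|_4\le K$ for $v\ge1$. Stationarity follows from Lemma C.1.

For the second estimate, integrate from $x'+i$ up to $x'+iv$ and then across to $x+iv$. The vertical segment contributes at most $K(1+|x-x'|)^{-3/4}$. The contribution of the horizontal segment tends to zero as $v\to\infty$.

For the lower bound, we recover $\Phi$ from $A$ by Riemann's method. With $P_\nu$ the Legendre function, set
$$Z=\frac{\cosh((u+v)/2)}{\cosh((u-v)/2)},\qquad R(u,v)=\operatorname{diag}\big(P_{-1/2+i\lambda_j}(Z)\big),\qquad u,v\ge0.$$
A direct computation gives
$$4\cosh^2\tfrac{u-v}2\;\partial_1\partial_2\,P_\nu(Z)=(Z^2-1)P_\nu''(Z)+2ZP_\nu'(Z)=\nu(\nu+1)P_\nu(Z).$$
So $R$ solves (11), and $R=I$ on both axes. The form $R\,\partial_1U\,du+(\partial_2R)\,U\,dv$ is therefore closed. Integrating it around $[0,H]^2$ and using $\overline{U(u,v)}=U(v,u)$ yields
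$$\Phi(i)=R(H,H)\Phi(ie^H)-2\operatorname{Re}\int_0^HR(u,H)\,\partial_1U(u,H)\,du.$$

For $0\le u\le H$ we have $Z(u,H)\ge\cosh u$. The standard estimate $|P_{-1/2+i\lambda}(\cosh t)|\le C(1+t)e^{-t/2}$, uniform in real $\lambda$, then bounds the operator norm of $R(u,H)$ by $Ce^{-u/3}$. By dilation invariance,
$$\|\partial_1U(u,H)\|_2=\|A(i,ie^{H-u})\|_2.$$
This is at most $K$ and tends to $\|a(0)\|_2$ as $H\to\infty$. Dominated convergence gives $\|\Phi(i)\|_2\le C\|a(0)\|_2$, and (9) completes the proof. ∎

Now define
$$S(z,w)=\tfrac12(z-\bar w)^2\partial_z\partial_{\bar w}(F\cdot F),$$
and, for $t\ge0$,
$$g(t)=\|S(t+i,-t+i)\|_2,\qquad h(t)=\|\langle a(t),a(-t)\rangle\|_2.$$

**Lemma C.4 (Propagation of smallness).**

1. *$g(0)\le K\sqrt\varepsilon$.*
2. *For $0\le t<t_*$, we have $g(t)\le g(0)^\theta g(t_*)^{1-\theta}$, where $\theta=1-\arctan t/\arctan t_*$.*
3. *For some $1\le K_1\le e^{C(1+\Lambda)}$,*
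$$\Big|h(t)-\frac{g(t)}{4(1+t^2)}\Big|\le\psi(t):=K_1(1+t)^{-3/4}.$$

*Proof.* (1) Let $Q(u)$ be the restriction of $|\Phi|^2-1$ to a unit-speed geodesic. After an isometry, $Q$ extends holomorphically to $|\operatorname{Im}u|\le1$ as $(F\cdot F)(ie^u,ie^{\bar u})-1$. The two arguments stay a bounded distance apart. Lemma C.2 and Cauchy's estimate thus give $\|Q^{(4)}\|_2\le K$ on the real line.

A second difference with step $\varepsilon^{1/4}$, together with (8), now gives $\|Q''\|_2\le K\sqrt\varepsilon$. On the diagonal, $S=-\frac12\mathcal L|\Phi|^2$, and $\mathcal L$ is the sum of the second derivatives along two orthogonal geodesics. This proves (1).

(2) The $L^2$-valued function $z\mapsto S(z,-\bar z)$ is holomorphic on the upper half-plane. By dilation invariance, its norm depends only on $\arg z$. Apply the three-lines theorem in the variable $\log z$, noting that $\arg(t+i)=\pi/2-\arctan t$.

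(3) By (10), $\partial_{\bar w}F(z,w)=\overline{A(w,z)}$, and hence
$$\frac{S(z,w)}{(z-\bar w)^2}=\langle A(z,w),A(w,z)\rangle+\frac{F\cdot MF}{(z-\bar w)^2}.$$
Take $z=t+i$ and $w=-t+i$, so that $|z-\bar w|^2=4(1+t^2)$. By Lemma C.2, the last term has $L^2$ norm at most $K\log^2(2+t)/(1+t^2)$. By Lemma C.3 and Hölder's inequality, the first term is within $K(1+t)^{-3/4}$ of $\langle a(t),a(-t)\rangle$ in $L^2$. ∎

**Proof of Theorem 5.2.** For $L>0$, consider the positive semidefinite $D\times D$ matrix
$$\Sigma_L=\frac1L\int_0^La(2t)a(2t)^*\,dt,\qquad b_L^2=\mathbb E\operatorname{tr}\Sigma_L^2.$$
Stationarity gives
$$b_L^2=\frac2L\int_0^L\Big(1-\frac tL\Big)h(t)^2\,dt.\tag{12}$$
The dimension enters only through the inequality $\operatorname{tr}\Sigma_L^2\ge(\operatorname{tr}\Sigma_L)^2/D$. With Jensen's inequality and Lemma C.3, it gives
$$b_L^2\ge\|a(0)\|_2^4/D\ge c_0/D$$
for an absolute constant $0<c_0\le1$.

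Fix $L=32K_1^2D/c_0\ge1$ and write $b=b_L$. Then
$$\int_0^\infty\psi^2=2K_1^2\le Lb^2/16,\qquad\psi(t)\le b\quad\text{for }t\ge L.\tag{13}$$

*A distant pair with small correlation.* The matrix $\Sigma_{4L}$ is an average of four matrices distributed as $\Sigma_L$, so $b_{4L}\le b$. Applying (12) with $4L$ in place of $L$ gives $\int_{2L}^{3L}h^2\le8Lb^2$. Choose $t_*\in[2L,3L]$ with $h(t_*)\le3b$. By Lemma C.4(3) and (13),
$$g(t_*)\le16(1+9L^2)b\le160L^2b.$$

*Interpolation.* Suppose, for a contradiction, that $g(0)\le be^{-100L}$. For $0\le t\le L$, the exponent in Lemma C.4(2) satisfies
$$\theta\ge\frac2\pi\int_t^{2L}\frac{du}{(1+u)^2}\ge\frac1{5(1+t)}.$$
Put $q=L/(1+t)$, so that $q\ge1/2$. Then $g(t)\le160L^2be^{-20q}$, and therefore
$$\frac{g(t)}{4(1+t^2)}\le80\,b\,q^2e^{-20q}\le\frac b4.$$
Lemma C.4(3) now gives $h\le b/4+\psi$ on $[0,L]$. By (12) and (13),
$$b^2\le\frac2L\int_0^L\Big(\frac{b^2}8+2\psi^2\Big)dt\le\frac{b^2}2,$$
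which is impossible because $b>0$.

Hence $g(0)>be^{-100L}$. By Lemma C.4(1),
$$K\sqrt\varepsilon\ge\sqrt{c_0/D}\;e^{-100L}.$$
Since $L\le KD$, this gives $\varepsilon\ge e^{-KD}$ after enlarging $K$. ∎
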